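\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{A Short Proof of the Optimality of MMD Tests\\ for Anomalous Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of identifying $s$ anomalous sequences among $n$ sequences of length $m$ is considered, where neither the typical distribution $p$ nor the anomalous distribution $q$ is known. Zou, Liang, Poor and Shi bounded the error probability of two tests based on the maximum mean discrepancy (MMD), and concluded that these tests attain the optimal sample size $m=\omega(\log n)$ for universal consistency. A short and self-contained proof of their result is given. Up to a small correction, the score of each sequence is the squared length of a sum of independent vectors. Both tests succeed whenever these sums lie near their means, by the triangle inequality. The converse follows from the Cauchy--Schwarz inequality. The argument recovers the original error bounds with their constants, reduces the sufficient sample size for known $s$ from order $\mmd^{-4}\log n$ to order $\mmd^{-2}\log n$, and extends the optimality from bounded $s$ to growing $s$.
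\end{abstract}
{\bf Key words:} Anomalous hypothesis testing, change of measure, kernel mean embedding, maximum mean discrepancy (MMD), universal consistency.

\section{Introduction}\label{sec:intro}

In this paper, we revisit the following detection problem. An observer receives $n$ independent sequences, each made of $m$ independent and identically distributed (i.i.d.) samples. Of these sequences, $s$ are \emph{anomalous} and follow a distribution $q$, and the others are \emph{typical} and follow a distribution $p$. The observer knows neither distribution and must name the anomalous sequences exactly. The search for idle channels in a wireless network with unknown signal statistics is one instance.

Zou, Liang, Poor and Shi \cite{Zou} proposed to score each sequence by its estimated squared {\em maximum mean discrepancy (MMD)} \cite{Gretton} from the rest of the data. Their tests select the $s$ highest scores if $s$ is known, and the scores above a threshold otherwise. Their main result is that these tests are order-level optimal: $m=\omega(\log n)$ samples make them consistent for all $p\ne q$, and no test achieves this with $m=O(\log n)$ samples \cite[Theorem 3]{Zou}. It rests on two explicit error bounds \cite[Theorems 1 and 2]{Zou}. We prove all three theorems, for the same tests.

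The proof in \cite{Zou} treats a score as a quadratic expression in the data. It expands the difference of two scores into blocks of kernel sums, finds the limit of its expectation, bounds the influence of a sample in three separate cases, and applies McDiarmid's inequality to every pair of a typical and an anomalous sequence. The converse analyzes the maximum likelihood test for Gaussian data by means of Hall's theorem on normal extremes \cite{Hall}, and then reduces general $s$ to $s=1$.

Our approach is to look at the vector whose squared length the score approximates. This vector is \emph{linear} in the embedded samples. Its mean can therefore be read off exactly, and its fluctuation is that of a sum of independent terms, however the two distributions are mixed in the pooled data.

Throughout, logarithms are natural, and the symbols $O$, $o$, $\Theta$ and $\omega$ refer to $n\to\infty$. In particular, $m=\omega(\log n)$ means that $m/\log n\to\infty$.

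\subsection{Main Contributions}

The paper makes three contributions.

(1) We derive the guarantees for known and unknown $s$ from one estimate (Proposition \ref{prop:scores}), by choosing one parameter in two ways. The block expansions, the limits of expectations and the case analysis are not needed, and neither is McDiarmid's inequality. The one tail bound that we use is proved in Appendix \ref{app:scores} by convexity.

(2) We prove the converse for all $s$ at once by the Cauchy--Schwarz inequality (Proposition \ref{prop:converse}). No optimal test has to be identified, and no extreme value theory is used.

(3) The shorter proof gives stronger statements. The bounds hold for finite $n$ and imply those of \cite{Zou}, as verified in Appendix \ref{app:compare}. The converse matches the sufficient condition also when $s$ grows. We further point out that the threshold for unknown $s$ must not be too small relative to $m$. This requirement is present in \cite[Theorem 2]{Zou} but is left out of \cite[Proposition 3]{Zou}, and Remark \ref{rem:threshold} shows that it cannot be omitted.

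\subsection{Related Work}

Li, Nitinawarat and Veeravalli \cite{Li} studied the problem for finite alphabets and fixed $n$, and Geiger et al.\ \cite{Geiger} recently let $n$ and $s$ grow. Their tests use empirical mass functions, whereas the sample space here is arbitrary. For continuous data, Bu et al.\ \cite{Bu} analyzed an MMD test with $p$ known, and Zhu and Zhou \cite{ZhuZhou1,ZhuZhou2} developed joint, sequential and low-complexity MMD tests. The analyses in \cite{ZhuZhou1,ZhuZhou2} follow \cite{Zou} in applying McDiarmid's inequality to the quadratic statistic.

The closest precedent for our approach is the two-sample bound of Gretton et al.\ \cite[Theorem 7]{Gretton}, which controls the unsquared, biased MMD estimator through the deviation of the empirical embeddings. We take this viewpoint from them. Their theorem concerns two i.i.d.\ samples, whereas the tests of \cite{Zou} use the unbiased estimator and a pooled sample that is not identically distributed.

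Our tools are classical. Lemma \ref{lem:tail} is a Hoeffding inequality in Hilbert space and is not claimed as new. The use of the hyperbolic cosine of the norm is that of Pinelis \cite{Pinelis}; see also \cite{KS,PS} for earlier dimension-free bounds, and \cite[Lemma 29]{LiLin} for a statement with uncentered i.i.d.\ summands. The change of measure in Proposition \ref{prop:converse} is the order-two case of the R\'enyi divergence argument for strong converses in channel coding \cite{Arimoto,PV}. Revealing all but one element of the unknown set is a familiar device in support recovery \cite{Wainwright}.

\subsection{Organization of the Paper}

Section \ref{sec:model} fixes the model. Section \ref{sec:tests} recalls the tests and bounds their error probabilities. Section \ref{sec:converse} proves the converse and the optimality theorem, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:scores} proves the estimate on the scores. Appendix \ref{app:compare} only compares our bounds with those of \cite{Zou}, and is not used in any proof.

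\section{Problem Statement}\label{sec:model}

Let $n,m\geq 2$, and let $Y_k=(y_{k1},\ldots,y_{km})$, $1\le k\le n$, be the observed sequences. For $\cI\subseteq\{1,\ldots,n\}$, we write $P_\cI$ for the law under which all $nm$ samples are independent, with $y_{kj}\sim q$ for $k\in\cI$ and $y_{kj}\sim p$ for $k\notin\cI$. Here $p\neq q$ are distributions on an arbitrary measurable space. Both $m$ and $s=|\cI|$ may depend on $n$.

A test maps the data to an index set $\hat\cI$. Its error probability $P_e$ is the average of $P_\cI(\hat\cI\ne\cI)$ over all sets $\cI$ of size $s$. Our upper bounds hold for each $\cI$ separately, so all results remain true with the maximum in place of the average.

\begin{definition}
For given $p$ and $q$, we call a sequence of tests consistent if $P_e\to0$ as $n\to\infty$, and exponentially consistent if in addition $\liminf -\frac1m\log P_e>0$. We call it universally consistent if it is consistent for every fixed pair $p\ne q$.
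\end{definition}

\section{Test and Performance Guarantee}\label{sec:tests}

Let $\kappa$ be a measurable positive definite kernel with $0\le\kappa\le K$, and let $\cH$ be its reproducing kernel Hilbert space. The feature map $\phi(x)=\kappa(\cdot,x)$ satisfies $\langle\phi(x),\phi(y)\rangle=\kappa(x,y)$. Define\footnote{The mean of a bounded random vector $X$ is determined by $\langle u,\mE X\rangle=\mE\langle u,X\rangle$ for all $u\in\cH$. All norms to which we apply probabilities expand into finitely many measurable terms, so $\cH$ need not be separable.}
\[
\mu_p=\mE_{x\sim p}\,\phi(x),\qquad \Delta=\mmd[p,q]=\|\mu_p-\mu_q\|.
\]
As in \cite{Zou}, the map $p\mapsto\mu_p$ is taken to be injective, so that $\Delta>0$. Gaussian and Laplace kernels have this property. The bounds on $\kappa$ give
\begin{equation}\label{eq:basic}
\|\phi(x)\|^2\le K,\qquad \|\phi(x)-\phi(y)\|^2\le 2K,\qquad \Delta^2\le 2K.
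\end{equation}
For samples $X=(x_1,\ldots,x_l)$ and $Z=(z_1,\ldots,z_{l'})$, the unbiased estimator of the squared MMD is
\[
\mmd_u^2[X,Z]=\frac{\sum_{i\ne j}\kappa(x_i,x_j)}{l(l-1)}+\frac{\sum_{i\ne j}\kappa(z_i,z_j)}{l'(l'-1)}-\frac{2\sum_{i,j}\kappa(x_i,z_j)}{ll'}.
\]
The \emph{score} of the $k$-th sequence is $T_k=\mmd_u^2[Y_k,\overline Y_k]$, where $\overline Y_k$ pools the $(n-1)m$ samples of the other sequences.

The analysis involves three numbers:
\[
d_0=\frac{s}{n-1}\,\Delta,\qquad d_1=\frac{n-s}{n-1}\,\Delta,\qquad \sigma^2=\frac Km+\frac K{(n-1)m}=\frac{Kn}{(n-1)m}.
\]
The next proposition says that typical scores are not much above $d_0^2$, and that anomalous scores are not much below $d_1^2$.

\begin{proposition}\label{prop:scores}
Let $0<t\le d_1$. With $P_\cI$-probability at least $1-2n\,e^{-t^2/(2\sigma^2)}$,
\begin{equation}\label{eq:scores}
T_k<(d_0+t)^2\ \text{ for all }k\notin\cI,\qquad T_k>(d_1-t)^2-\sigma^2\ \text{ for all }k\in\cI.
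\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:scores}.
\end{proof}

It remains to choose $t$, which we do first for known $s$ and then for unknown $s$.

\subsection{Known $s$}

When $s$ is known, the test of \cite{Zou} is
\begin{equation}\label{eq:top}
\hat\cI=\{\text{the indices of the $s$ largest scores}\},
\end{equation}
with ties broken arbitrarily.

\begin{theorem}\label{thm:known}
For $1\le s<n/2$, the test \eqref{eq:top} satisfies
\begin{equation}\label{eq:peknown}
P_e\le 3n\exp\Big(-\frac{m(1-2s/n)^2\Delta^2}{8K}\Big).
\end{equation}
If $s/n\to\alpha<\frac12$, the test is therefore exponentially consistent whenever, for some constant $\eta>0$,
\begin{equation}\label{eq:mknown}
m\ge\frac{8K(1+\eta)}{(1-2\alpha)^2\Delta^2}\log n.
\end{equation}
\end{theorem}
\begin{proof}
Let $g=d_1-d_0$. Since $g^2/\sigma^2=\frac{(n-2s)^2}{n(n-1)}\cdot\frac{m\Delta^2}{K}$, it suffices to show that $P_e\le 3n\,e^{-g^2/(8\sigma^2)}$. This is trivial if $g\le\sigma$. Otherwise take $t=\frac12(g-\sigma^2/g)\in(0,d_1]$. Then
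\[
(d_1-t)^2-(d_0+t)^2=(d_1+d_0)\,\sigma^2/g\ge\sigma^2,
\]
so under \eqref{eq:scores} every anomalous score exceeds every typical score. As $t^2\ge g^2/4-\sigma^2/2$ and $2e^{1/4}<3$, Proposition \ref{prop:scores} gives \eqref{eq:peknown}. Under \eqref{eq:mknown}, it follows that
\[
\liminf -\frac1m\log P_e\ge\frac{\eta}{1+\eta}\cdot\frac{(1-2\alpha)^2\Delta^2}{8K}>0.\qedhere
\]
\end{proof}

The exponent in \cite[Theorem 1]{Zou} has $\Delta^4/(16K^2)$ in place of $\Delta^2/(8K)$, and is never larger because $\Delta^2\le2K$. The case $\alpha>\frac12$ follows by exchanging $p$ and $q$, that is, by declaring the $n-s$ highest scores typical.

\subsection{Unknown $s$}

When $s$ is unknown, the test of \cite{Zou} is
\begin{equation}\label{eq:thr}
\hat\cI=\{k:T_k>\delta_n\}.
\end{equation}
It is assumed there that $s/n\to0$, and that enough is known about the growth of $s$ to choose a threshold $\delta_n>0$ with
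\begin{equation}\label{eq:delta}
\delta_n\to0\qquad\text{and}\qquad \frac{s^2}{n^2\delta_n}\to0.
\end{equation}

\begin{theorem}\label{thm:unknown}
Let $s\ge0$. If $2d_0\le\sqrt{\delta_n}\le d_1/2$, the test \eqref{eq:thr} satisfies
\begin{equation}\label{eq:peunknown}
P_e\le 2n\exp\Big(-\frac{m(1-1/n)\,\delta_n}{8K}\Big).
\end{equation}
Under \eqref{eq:delta}, the test is therefore universally consistent whenever, for some constant $\eta>0$,
\begin{equation}\label{eq:munknown}
m\ge\frac{8K(1+\eta)}{\delta_n}\log n.
\end{equation}
\end{theorem}
\begin{proof}
Take $t=\sqrt{\delta_n}/2$, so that $d_0\le t\le d_1/4$. The right side of \eqref{eq:peunknown} equals $2n\,e^{-t^2/(2\sigma^2)}$, which exceeds one if $t\le\sigma$. If $t>\sigma$, then under \eqref{eq:scores} the typical scores are below $(2t)^2=\delta_n$, and the anomalous scores are above $(3t)^2-t^2>\delta_n$. Hence Proposition \ref{prop:scores} gives \eqref{eq:peunknown}. Under \eqref{eq:delta} we have $d_0=o(\sqrt{\delta_n})$ and $d_1\to\Delta>0$. Thus \eqref{eq:peunknown} applies for large $n$, and its right side tends to zero by \eqref{eq:munknown}.
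\end{proof}

Condition \eqref{eq:munknown} asks for order $\delta_n^{-1}\log n$ samples, compared with order $\delta_n^{-2}\log n$ in \cite[Theorem 2]{Zou}. The null hypothesis $s=0$ is included.

\subsection{Example with Sparse Anomalous Samples}

Since \eqref{eq:peknown} holds for finite $n$, it also applies when $q$ varies with $n$, as in the mixture example of \cite{Zou}.

\begin{corollary}\label{cor:sparse}
Let $q=(1-\epsilon_n)p+\epsilon_n\tilde q$ with $\tilde q\ne p$ and $0<\epsilon_n\le1$. Let $s\ge1$ and $s/n\to\alpha<\frac12$. The test \eqref{eq:top} is consistent if, for some constant $\eta>0$,
\[
m\ge\frac{8K(1+\eta)}{(1-2\alpha)^2\,\epsilon_n^2\,\mmd^2[p,\tilde q]}\log n.
\]
\end{corollary}
\begin{proof}
By linearity, $\mu_p-\mu_q=\epsilon_n(\mu_p-\mu_{\tilde q})$. Put $\Delta=\epsilon_n\mmd[p,\tilde q]$ in \eqref{eq:peknown}.
\end{proof}

The corresponding condition in \cite[Corollary 1]{Zou} has order $\epsilon_n^{-4}\log n$. The next section shows that the order $\epsilon_n^{-2}\log n$ cannot be lowered in general.

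\section{Necessary Condition and Optimality}\label{sec:converse}

We now bound the performance of an arbitrary test. For $q\ll p$, let $\chi^2(q\|p)=\int(dq/dp-1)^2\,dp$.

\begin{proposition}\label{prop:converse}
Let $1\le s\le n$ and $\chi^2(q\|p)<\infty$. Every test, even one that knows $p$, $q$ and $s$, satisfies
\begin{equation}\label{eq:converse}
(1-P_e)^2\le\frac{\big(1+\chi^2(q\|p)\big)^m}{n-s+1}.
\end{equation}
\end{proposition}
\begin{proof}
Fix a set $\cJ$ of $s-1$ indices. For $i\notin\cJ$, let $A_i$ be the event $\{\hat\cI=\cJ\cup\{i\}\}$. The density of $P_{\cJ\cup\{i\}}$ with respect to $P_\cJ$ is $\prod_{j=1}^m\frac{dq}{dp}(y_{ij})$, and its second moment under $P_\cJ$ is $(1+\chi^2(q\|p))^m$. By the Cauchy--Schwarz inequality,
\[
P_{\cJ\cup\{i\}}(A_i)^2\le\big(1+\chi^2(q\|p)\big)^m\,P_\cJ(A_i).
\]
Average over $i\notin\cJ$ and then over $\cJ$. The $n-s+1$ events $A_i$ are disjoint, so $P_\cJ(A_i)$ averages to at most $1/(n-s+1)$. The set $\cJ\cup\{i\}$ is uniform among the sets of size $s$, so by convexity the left side averages to at least $(1-P_e)^2$.
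\end{proof}

The proof covers randomized tests, since independent randomness does not change the density. In Corollary \ref{cor:sparse}, if $\chi^2(\tilde q\|p)<\infty$, then $\chi^2(q\|p)=\epsilon_n^2\chi^2(\tilde q\|p)$, and \eqref{eq:converse} shows that order $\epsilon_n^{-2}\log n$ samples are necessary.

Combining the upper and lower bounds gives the main theorem.

\begin{theorem}[Optimality]\label{thm:main}
Suppose that $s/n\to\alpha$.
\begin{enumerate}
\item[(a)] Let $m=\omega(\log n)$, let $s\ge1$ be known, and let $\alpha<\frac12$. Then the test \eqref{eq:top} is universally consistent.
\item[(b)] Let $m=\omega(\log n)$, let $s\ge0$ be unknown, and let $\alpha=0$. Then the test \eqref{eq:thr} is universally consistent for every threshold that satisfies \eqref{eq:delta} and is at least $9K(\log n)/m$. If $\delta_n$ satisfies \eqref{eq:delta}, then $\max\{\delta_n,\,9K(\log n)/m\}$ is such a threshold.
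\item[(c)] Let $m=O(\log n)$, $s\ge1$ and $\alpha<1$. Then there is a fixed pair $p\ne q$ for which every sequence of tests has $P_e\to1$.
\end{enumerate}
Hence both tests are order-level optimal in the sample size needed for universal consistency.
\end{theorem}
\begin{proof}
(a) For each fixed pair $p\ne q$, condition \eqref{eq:mknown} holds for large $n$.

(b) Condition \eqref{eq:munknown} holds with $\eta=1/8$. Taking the maximum preserves \eqref{eq:delta}, because $(\log n)/m\to0$.

(c) Let $m\le C\log n$ with $C\ge1$, and put $\theta=1/\sqrt{2C}$. Choose any two distributions $\nu\ne\nu'$, and set $p=(\nu+\nu')/2$ and $q=p+\theta(\nu-\nu')/2$. Then $|dq/dp-1|\le\theta$, so $(1+\chi^2(q\|p))^m\le e^{m\theta^2}\le\sqrt n$. The right side of \eqref{eq:converse} thus tends to zero.
\end{proof}

The converse in \cite[Proposition 5]{Zou} assumes $m=O(s^{-1}\log(n/s))$, which reaches the order $\log n$ only for bounded $s$. That assumption forces both $m$ and $s$ to be $O(\log n)$, so part (c) contains it.

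\begin{remark}\label{rem:threshold}
Some lower bound on the threshold in terms of $m$ is needed in part (b). Take the kernel $\kappa(x,y)=\mathbf 1\{x=y\}$ on $\{0,1\}$, with $p$ uniform, $s=1$, $m=\lceil\log^2n\rceil$ and $\delta_n=1/n$. Then \eqref{eq:delta} holds and $m=\omega(\log n)$. Let $k$ be typical, and let $V_k$ be as in \eqref{eq:V} below. By the central limit theorem, $m\|V_k\|^2$ converges in law to $G^2/2$, where $G$ is standard Gaussian. By \eqref{eq:diag} and the law of large numbers, $m(\|V_k\|^2-T_k)\to1/2$ in probability. Since $m\delta_n\to0$, the $k$-th sequence is wrongly selected with probability tending to $P(G^2>1)>0$. The statements \cite[Proposition 3 and Theorem 3]{Zou} must therefore be read with a threshold that meets the sample size condition of \cite[Theorem 2]{Zou}, from which they are derived. By Appendix \ref{app:compare}, part (b) covers every such threshold.
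\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have given a short proof of the performance guarantees and the order-level optimality of the MMD tests of \cite{Zou}. The guarantees follow from the triangle inequality for a sum of independent vectors, and the converse follows from a change of measure on one sequence. We have not tried to optimize the constant $8$ in the exponents. It would be of interest to apply the same analysis to the joint and sequential tests of \cite{ZhuZhou1,ZhuZhou2}.

\vspace{0.4in}
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Proof of Proposition \ref{prop:scores}}\label{app:scores}

We begin with the tail bound.

\begin{lemma}\label{lem:tail}
Let $V=X_1+\cdots+X_N$, where the $X_i$ are independent random vectors in a real Hilbert space with $\|X_i\|\le r_i$, and let $\sigma^2=\sum_i r_i^2>0$. Then for all $t>0$,
\[
P\big(\|V-\mE V\|\ge t\big)\le 2e^{-t^2/(2\sigma^2)}.
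\]
\end{lemma}
\begin{proof}
Let $X$ be a random vector with $\|X\|\le r$, and let $b=\beta u$ be a fixed vector, where $\|u\|=1$. Round $\langle u,X\rangle$ at random to $\zeta\in\{-r,r\}$ so that $\mE[\zeta\mid X]=\langle u,X\rangle$. Then
\[
\|b+X\|^2\le\beta^2+2\beta\langle u,X\rangle+r^2=\mE\big[(\beta+\zeta)^2\mid X\big].
\]
It follows that
\begin{equation}\label{eq:step}
\mE\cosh\|b+X\|\le\mE\cosh(\beta+\zeta)\le e^{r^2/2}\cosh(\beta+\mE\zeta)\le e^{r^2/2}\cosh\|b+\mE X\|.
\end{equation}
The first step is Jensen's inequality for $\cosh\sqrt z=\sum_j z^j/(2j)!$, which is increasing and convex on $[0,\infty)$. The second is Hoeffding's bound $\mE e^{\pm\zeta}\le e^{\pm\mE\zeta+r^2/2}$ \cite{Hoeffding}. It holds because the second derivative of $\lambda\mapsto\log\mE e^{\lambda\zeta}$ is the variance of a $\{-r,r\}$-valued variable, and so is at most $r^2$. The third step uses $\beta+\mE\zeta=\langle u,b+\mE X\rangle$.

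For $\lambda>0$, apply \eqref{eq:step} to $\lambda X_1,\ldots,\lambda X_N$ in turn, each time conditioning on the remaining vectors. This replaces each $X_i$ by its mean and gives $\mE\cosh(\lambda\|V-\mE V\|)\le e^{\lambda^2\sigma^2/2}$. By Markov's inequality, the probability in question is at most $2e^{-\lambda t+\lambda^2\sigma^2/2}$. Take $\lambda=t/\sigma^2$.
\end{proof}

To prove the proposition, define
\begin{equation}\label{eq:V}
V_k=\frac1m\sum_{j=1}^m\phi(y_{kj})-\frac1{(n-1)m}\sum_{i\ne k}\sum_{j=1}^m\phi(y_{ij}).
\end{equation}
A typical sequence differs in distribution from $s$ of the other $n-1$ sequences, and an anomalous sequence from $n-s$ of them. Hence $\mE V_k$ equals $\frac{s}{n-1}(\mu_p-\mu_q)$ for $k\notin\cI$ and $\frac{n-s}{n-1}(\mu_q-\mu_p)$ for $k\in\cI$. These vectors have lengths $d_0$ and $d_1$.

By \eqref{eq:basic}, Lemma \ref{lem:tail} applies to the $nm$ summands of $V_k$ with $\sum_i r_i^2=\frac Km+\frac K{(n-1)m}=\sigma^2$. Thus, with probability at least $1-2n\,e^{-t^2/(2\sigma^2)}$, we have $\|V_k-\mE V_k\|<t$ for all $k$. The triangle inequality then gives
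\begin{equation}\label{eq:triangle}
\|V_k\|<d_0+t\ \text{ for }k\notin\cI,\qquad \|V_k\|>d_1-t\geq 0\ \text{ for }k\in\cI.
\end{equation}

Finally, $\|V_k\|^2$ and $T_k$ have the same cross term. Each of the two samples $Y_k$ and $\overline Y_k$, written as $(x_1,\ldots,x_l)$, contributes to $\|V_k\|^2-T_k$ the amount
\begin{equation}\label{eq:diag}
\frac{\sum_{i,j}\kappa(x_i,x_j)}{l^2}-\frac{\sum_{i\ne j}\kappa(x_i,x_j)}{l(l-1)}
=\frac1{2l}\cdot\frac{\sum_{i\ne j}\|\phi(x_i)-\phi(x_j)\|^2}{l(l-1)},
\end{equation}
which lies in $[0,K/l]$ by \eqref{eq:basic}. Hence $\|V_k\|^2-\sigma^2\le T_k\le\|V_k\|^2$, and \eqref{eq:triangle} yields \eqref{eq:scores}.\qed

\section{Recovery of the Original Bounds}\label{app:compare}

We check that Theorems \ref{thm:known} and \ref{thm:unknown} imply the bounds of \cite{Zou} in their original form. As in the proofs there, $p$ and $q$ are fixed and $n$ is sufficiently large.

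\medskip\noindent\textbf{Known $s$.}
For a constant $0<\xi<(1-2\alpha)\Delta^2$, the bound of \cite[Theorem 1]{Zou} is
\[
P_e\le s(n-s)\,e^{-mb_n},\qquad b_n=\frac{((1-2\alpha)\Delta^2-\xi)^2}{16K^2(1+\Theta(1/n))}.
\]
Write \eqref{eq:peknown} as $P_e\le3n\,e^{-ma_n}$. Since $\Delta^2\le2K$, we have $\lim a_n>\lim b_n>0$. The bound of \cite{Zou} is trivial unless $mb_n>\log(n-1)$. In that case $e^{-m(a_n-b_n)}\le1/6$ for large $n$, and so
\[
3n\,e^{-ma_n}\le\tfrac n2\,e^{-mb_n}\le s(n-s)\,e^{-mb_n}.
\]
The sample size condition of that theorem is $m\ge\frac{16K^2(1+\eta)}{(1-2\alpha)^2\Delta^4}\log(s(n-s))$. Since $\Delta^2\le2K$ and $s(n-s)\ge n-1$, it implies \eqref{eq:mknown} with $\eta/2$ in place of $\eta$. The case $s=1$ gives \cite[Proposition 1]{Zou}.

\medskip\noindent\textbf{Unknown $s$.}
Assume \eqref{eq:delta}, and let $\tau=\mE T_k$ for a typical $k$. The bound of \cite[Theorem 2]{Zou} is a sum of two nonnegative terms, one of which is
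\[
(n-s)\,e^{-mb_n'},\qquad b_n'=\frac{(\delta_n-\tau)^2}{16K^2(1+\Theta(1/n))}.
\]
We show that this term alone bounds $P_e$. The score does not change if $\mu_p$ is subtracted from every feature vector. After this subtraction, the inner product for two distinct samples has mean $\Delta^2$ if both are anomalous, and mean zero otherwise. With $N=(n-1)m$, this gives
\[
0\le\tau=\frac{sm(sm-1)}{N(N-1)}\,\Delta^2\le d_0^2=o(\delta_n).
\]
Write \eqref{eq:peunknown} as $P_e\le2n\,e^{-ma_n'}$. Then $a_n'=\Theta(\delta_n)$ and $b_n'=\Theta(\delta_n^2)$, so $a_n'\ge2b_n'$ for large $n$. We may assume that $(n-s)e^{-mb_n'}<1$, and then
\[
2n\,e^{-ma_n'}\le\frac{2n}{n-s}\,e^{-mb_n'}\le(n-s)\,e^{-mb_n'}.
\]
The sample size condition of that theorem includes $m\ge16(1+\eta)K^2\log(n-s)/(\delta_n-\tau)^2$. It forces $m\delta_n/\log n\to\infty$. Hence it implies both \eqref{eq:munknown} and the lower bound on the threshold in Theorem \ref{thm:main}(b).

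\end{document}
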